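# Transfer of weak signal to a perturbed design in high dimensional linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Can the response that belongs to a perturbed design be manufactured from the original sample? The Perturbed LASSO of Zhang (2017) adds Gaussian noise to the design matrix and corrects the response with a pilot estimate. We ask when any rule can make such a pseudo-sample indistinguishable, in total variation, from a real sample with the perturbed design. For a fixed number of signals and stationary correlation, the answer is a sharp Beta-min condition. With uncorrelated features the threshold is $\sigma\sqrt{2\log(p/n)/n}$, whereas selection needs $\sigma\sqrt{2\log p/n}$. Thus signals that no procedure can locate may still be moved to a new design. Without a Beta-min condition we find the exact limit of the smallest possible error. Both results are attained by a flow that preserves the Gaussian measure.

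**MSC 2010 subject classifications:** Primary 62B15; secondary 62J07.

**Keywords and phrases:** Beta-min condition, data perturbation, high dimensional data, Le Cam deficiency, weak signal.

## 1. Introduction

Feature selection is easier when the columns of the design matrix are weakly correlated. Adding independent noise to the design lowers their correlation, but the response has not been observed at the new design points. The Perturbed LASSO (PLA) of Zhang [17] supplies it by the plug-in rule
$$Z=X+\tau\Xi,\qquad W=Y+\tau\Xi\widehat\beta, \tag{1.1}$$
where $\Xi$ has iid $N(0,1)$ entries and $\widehat\beta$ is a LASSO estimate. If $Y=X\beta+\varepsilon$, then $W-Z\beta=\varepsilon+\tau\Xi(\widehat\beta-\beta)$. A weak signal missed by the pilot therefore stays attached to the old design. The analysis in [17] works with this remainder and does not claim that $(Z,W)$ is a regression sample. We ask whether some other rule can make it one.

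Related work is of two kinds. The first concerns estimators fitted to perturbed data. Noise in the design acts as a ridge penalty [3] and can repair the Irrepresentable condition [12, 17]. The second concerns the simulation of one experiment from another [8]. For unrestricted $\beta$, Hansen and Torgersen [6] showed that exact simulation between linear normal experiments with known variance amounts to an ordering of the information matrices, and Swensen [14] computed the deficiency. These are the closest results we know. They allow no change of row space, so they rule out Gaussian perturbation when $p>n$. Other reductions pass to white noise [4], enlarge the sample [1] or change the noise distribution [9]. It is known from [1] that simulating can be easier than learning. To our knowledge, a change of deterministic design under sparsity has not been treated.

We show that transfer to the perturbed design has a sharp threshold governed by $\log(p/n)$ (Theorem 1), and we compute the limiting error when arbitrarily small coefficients are allowed (Theorem 2). The lower bounds hold for all rules, including those that choose $\Xi$ after seeing $Y$. The upper bounds are attained by a procedure, Screened Rotation (SR), which draws $\Xi$ independently of the data as PLA does.

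Section 2 states the problem. Section 3 presents SR and its theory, Section 4 evaluates the constants for the design of [17], and Section 5 discusses limitations. The Appendix contains the proofs.

## 2. Model setting

We observe $Y=X\beta+\varepsilon$, where $X$ is a deterministic $n\times p$ matrix and $\varepsilon\sim N(0,\sigma^2I)$. The variance is known and we set $\sigma=1$. A perturbation size $\tau>0$ and a noise level $\nu\ge1$ are given, and both may depend on $n$. Write
$$A=X/\sqrt n,\quad \Gamma=\Xi/\sqrt n,\quad b=\sqrt n\,\beta,\quad \eta=\tau/\nu,\quad L=\log(p/n).$$
We use $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_{\max}$ for the largest absolute entry, and $\Phi^c=1-\Phi$ for the standard normal tail. Total variation (TV) takes values in $[0,1]$.

A pair $(Z,W)$ is *genuine* if
$$Z=X+\tau\Xi,\qquad W=Z\beta+\nu g, \tag{2.1}$$
where all entries of $\Xi$ and $g$ are independent $N(0,1)$. A *generator* is a Markov kernel, not depending on $b$, that turns $Y$ into a pair $(Z,W)$. Let
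$$\Theta(\mu)=\{b:\ \|b\|_0\le q,\ |b_j|\ge\mu\text{ for all }j\in\operatorname{supp}(b)\}.$$
The *error* of a generator on $\Theta(\mu)$ is the supremum over this set of the TV distance between the law of its output and (2.1). The infimum of the error over all generators is the Le Cam deficiency $\delta(\mu)$.

Throughout, $p\to\infty$ under the following conditions.

**(C1)** The sparsity $q\ge1$ is fixed, and $(\log p)^3\le n\le p^{1-c_0}$ for a constant $c_0>0$. Hence $L\asymp\log p$.

**(C2)** The matrix $\Sigma=(\rho(j-k))_{j,k\le p}$ is positive definite, where $\rho$ is a fixed even function with $\rho(0)=1$. The absolute row sums of $\Sigma$ and $\Omega=\Sigma^{-1}$ are bounded uniformly in $p$.

**(C3)** The matrix $A$ is *regular*, meaning that $\|A'A-\Sigma\|_{\max}=O(1/\log p)$ and $\|A\|^2=O(p/n)$.

We also call a matrix with $p$ columns and any other number of rows regular if it satisfies these two bounds. A design drawn with iid $N(0,\Sigma)$ rows satisfies (C3) with probability tending to one.

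The correlation enters the results through four constants. With $z$ ranging over finitely supported sequences and $z'\Sigma z=\sum_{j,k}z_jz_k\rho(j-k)$, put
$$\phi_k=\inf\{z'\Sigma z:\|z\|=1,\ \|z\|_0\le k\},\qquad \phi=\inf_k\phi_k>0,$$
$$\omega_q=\inf\{z'\Sigma z:1\le\|z\|_0\le q,\ |z_j|\ge1\text{ on }\operatorname{supp}(z)\},\qquad
\gamma_q=\max_{k_1+\dots+k_s\le q}\ \sum_{i=1}^s\frac1{\phi_{k_i}}.$$
The maximum is over all $s$ and all positive integers $k_i$. For $\Sigma=I$ we have $\phi_k=\phi=\omega_q=1$ and $\gamma_q=q$.

## 3. Proposed method

### 3.1. The Beta-min conditions of selection and of the plug-in rule

As in [17], the pilot in (1.1) minimizes $\|Y-X\beta\|^2+2\sqrt{2n\log p}\,\|\beta\|_1$. We allow the plug-in rule to add any independent noise to $W$. The following proposition provides benchmarks. Its first part is of a familiar type [7, 15].

**Proposition 3.1.**

(a) *Let $\omega_q\mu^2=2r\log p$ with fixed $0<r<1$. For every selection procedure, the infimum over $\Theta(\mu)$ of the probability of finding $\operatorname{supp}(b)$ tends to $0$.*

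(b) *For the same $\mu$, the error of the plug-in rule tends to $1$ if $\eta\sqrt L\to\infty$. For arbitrary $\eta$, its error on $\Theta(0)$ is at least $2\Phi\big(\eta\sqrt{\gamma_q(\log p)/2}\big)-1-o(1)$.*

(c) *If $\tau$ and $\nu$ are fixed and $\nu^2<1+\tau^2/\phi_q$, then $\liminf\delta(\mu)>0$ for every sequence $\mu$.*

Parts (a) and (b) might suggest that a signal must be found before it can be moved. It is enough, however, to move every feature that could be a signal. Slightly above the level $\sqrt{2L}$, far fewer than $n$ of the $p$ null scores survive screening, and $\mathbb R^n$ has room to rotate them all at once.

### 3.2. The algorithm: Screened Rotation (SR)

Fix a small $\epsilon>0$ and an integer $h$, chosen as in Lemma 2. Let $\chi$ be a smooth nondecreasing function that equals $0$ up to $1+\epsilon$ and $1$ from $1+2\epsilon$ on. For $z\in\mathbb R^p$ and the window $B_j=\{1\le k\le p:|k-j|\le h\}$, define
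$$T_j(z)=\|(\Omega_{B_jB_j})^{-1/2}z_{B_j}\|,\qquad \chi_j(z)=\chi\big(T_j(z)/\sqrt{2L}\big).$$
Given $N\times p$ matrices $U,V$ with columns $u_j,v_j$, possibly depending on time, put $\psi_j(x)=\chi_j(U'x)$ and consider
$$\dot x=\sum_{j=1}^p(v_ju_j'-u_jv_j')\big(\psi_j(x)\,x-\nabla\psi_j(x)\big),\qquad 0\le t\le1. \tag{3.1}$$
SR draws $\Xi$ independently of $Y$, sets $Z=X+\tau\Xi$, and computes $W$ in two steps.

1. ***Centering.*** Let $M=(\log p)^{3/4}$, let $\vartheta$ be uniform on $[0,1)$, and define
$$\pi(x)=M(k-2)\mathbf 1\{k\ne0\},\qquad k=\lfloor x/M+\vartheta\rfloor.$$
Apply $\pi$ to each entry of the least squares estimate of $b$ under $\|b\|_0\le q$. Call the result $\bar b$, and put $Y_0=Y-A\bar b$.

2. ***Rotation.*** Solve (3.1) in one of the two configurations below, where $g$ is a fresh standard normal vector. Return $W=\nu x^{\rm out}+(A+\tau\Gamma)\bar b$.

*Configuration I* is used when $\nu^2\ge1+\tau^2/\phi$. Put
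$$\widetilde A=\begin{pmatrix}(A+\tau\Gamma)/\nu\\ \{\Sigma-(\Sigma+\tau^2I)/\nu^2\}^{1/2}\end{pmatrix}, \tag{3.2}$$
$$A_t=\begin{pmatrix}\cos(\pi t/2)A\\ \sin(\pi t/2)\widetilde A\end{pmatrix},\qquad U=A_t\Omega,\qquad V=\dot A_t,\qquad x(0)=\begin{pmatrix}Y_0\\ g\end{pmatrix}. \tag{3.3}$$
Here $x^{\rm out}$ consists of coordinates $n+1,\dots,2n$ of $x(1)$.

*Configuration II* is used when $\eta=O(L^{-1/2})$. With $\bar\nu=(1-\nu^{-2})^{1/2}$, put
$$\bar A=\begin{pmatrix}A/\nu\\ \bar\nu A\end{pmatrix},\qquad U=\bar A\Omega,\qquad V=\begin{pmatrix}\eta\Gamma\\0\end{pmatrix},\qquad x(0)=\begin{pmatrix}Y_0/\nu-\bar\nu g\\ \bar\nu Y_0+g/\nu\end{pmatrix}. \tag{3.4}$$
Here $x^{\rm out}$ consists of the first $n$ coordinates of $x(1)$.

In Configuration II with $\nu=1$, the terms $v_ju_j'$ move the response by $\tau\Gamma$ times a screened estimate of $b$, as in (1.1). The terms $u_jv_j'$ compensate, so that pure noise remains exactly Gaussian despite the many false positives.

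SR combines several known devices. Screening to fewer than $n$ features goes back to [5], screening of small clusters to [7], and approximately dual directions such as $A\Omega$ to [16]. Rounding a preliminary estimate is due to Le Cam [8]. Antisymmetric matrix fields are a standard source of measure-preserving dynamics [10].

### 3.3. Theory

The first result says that above the screening level a design matters only through $\Sigma$.

**Proposition 3.2.** *Let $\omega_q\mu^2=2rL$ with fixed $r>1$. For any two regular matrices $A$ and $\widetilde A$, there is a Markov kernel that maps $N(Ab,I)$ to within $o(1)$ of $N(\widetilde Ab,I)$ in total variation, uniformly on $\Theta(\mu)$.*

**Theorem 1.** *Let $\omega_q\mu^2=2r\log(p/n)$ with fixed $r>0$. Suppose that $\nu^2\ge1+\tau^2/\phi$ and $\eta\sqrt L\to\infty$. Then*
$$\delta(\mu)\to\begin{cases}0,&r>1,\\ 1,&r<1.\end{cases}$$
*For $r>1$ the limit is attained by SR.*

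**Theorem 2.** *For arbitrary sequences $\tau>0$ and $\nu\ge1$,*
$$\delta(0)=2\Phi\left(\frac\tau\nu\sqrt{\frac{\gamma_q\log(p/n)}2}\right)-1+o(1).$$
*When $\eta\sqrt L$ is bounded, SR attains this value up to $O(\epsilon)+o(1)$.*

**Corollary 1.** *Let $\omega_q\mu^2=2r\log(p/n)$ with fixed $r>0$. On $\Theta(\mu)$, the Le Cam distance between the regression with deterministic design $X$ and the sequence model $N(b,\Omega)$ tends to $0$ if $r>1$ and to $1$ if $r<1$.*

We draw three conclusions.

1. *Transfer is easier than selection.* Suppose that $n\asymp p^\kappa$ and $\omega_q\mu^2=2r\log p$ with $1-\kappa<r<1$. In the worst case every selection procedure fails, and the error of the plug-in rule tends to $1$. The error of SR tends to $0$.

2. *Above the threshold, decorrelation costs a constant factor in variance.* Take $\tau\to\infty$ and $\nu^2=1+\tau^2/\phi$. The rescaled pair $(Z/\tau,W/\tau)$ has asymptotically uncorrelated columns and noise variance tending to $1/\phi$. Any probability guarantee for such a sample holds, up to $o(1)$, for the output of SR. Since $\phi_q\downarrow\phi$, Proposition 3.1(c) shows that for fixed $\tau$ no smaller fixed $\nu$ works for all $q$.

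3. *Without a Beta-min condition, the cost is unbounded.* We have $\delta(0)\to0$ if and only if $\nu^2\gg\tau^2\log p$. At the original noise level this forces $\tau\to0$, which leaves the correlation asymptotically unchanged. For $n\asymp p^\kappa$, the plug-in rule is strictly suboptimal whenever $\delta(0)$ has a limit in $(0,1)$.

## 4. Example

The simulations in [17] use $\Sigma=(\rho^{|j-k|})$ with $0<\rho<1$. Then $\Omega$ is tridiagonal, (C2) holds, and $\phi=(1-\rho)/(1+\rho)$. For $q\ge2$,
$$\omega_q=\min\{1,\,2(1-\rho)\}.$$
The vectors $(1)$ and $(1,-1)$ attain the two values. For the lower bound, regard $z'\Sigma z$ as the variance of a linear combination of a Gaussian autoregression. Two adjacent entries give at least $2(1-\rho)$. If the extreme indices of the support are further apart, conditioning on the variables between them leaves variance at least $2(1-\rho^2)$.

The table evaluates the asymptotic formulas at the dimensions of [17], $n=250$ and $p=2000$. Its entries are not simulation results.

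| $\rho$ | Transfer: $\sqrt{2\log(p/n)/(n\omega_q)}$ | Necessary for selection: $\sqrt{2\log p/(n\omega_q)}$ | Sufficient $\nu^2$ |
|---|---|---|---|
| 0.6 | 0.144 | 0.276 | $1+4\tau^2$ |
| 0.9 | 0.288 | 0.551 | $1+19\tau^2$ |

## 5. Discussion

A weak signal can follow a perturbed design when its position can be narrowed to far fewer than $n$ candidates. It cannot when far more than $n$ candidates remain.

Our results assume fixed $q$, known $\sigma$, and a deterministic design that is available to the test in the lower bound. We have not treated growing sparsity, the critical case $r=1$, or the range $1+\tau^2/\phi_q\le\nu^2<1+\tau^2/\phi$ in Theorem 1, which is empty for $\Sigma=I$. The guarantees concern the exact solution of (3.1) and one pseudo-sample at a time. Several pseudo-samples made from the same data remain dependent.

## Appendix A: Proof

Lemmas 1–4 give the upper bounds and Lemmas 5–6 the lower bounds.

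**Lemma 1.** *Let $R_t(x)=\sum_j\psi_j(x)(v_ju_j'-u_jv_j')$, with $U,V$ continuous in $t$. Let $m_t$ be a $C^1$ path and $f_t(x)=R_t(x)m_t$. If $x(0)\sim N(m_0,I)$ in (3.1), then*
$$\mathrm{TV}\big(x(1),N(m_1,I)\big)\le\frac12\int_0^1\Big(\|\dot m_t-Ef_t\|^2+2E\|\nabla f_t\|_F^2\Big)^{1/2}dt,$$
*where the expectations at time $t$ are under $N(m_t,I)$.*

*Proof.* The vector field in (3.1) has components $F_i=\sum_l(R_{il}x_l-\partial_lR_{il})$. It is smooth in $x$ with linear growth, so it generates diffeomorphisms $\Psi_t$. If $\varphi$ is the standard normal density, then $\varphi F_i=-\sum_l\partial_l(R_{il}\varphi)$. Antisymmetry gives $\operatorname{div}(\varphi F)=0$, so $\Psi_t$ preserves $N(0,I)$ by Liouville's formula.

Let $\ell_t(x)=\exp(m_t'x-\|m_t\|^2/2)$. The distance in question equals $\frac12\int|\ell_1\circ\Psi_1-\ell_0|\varphi$. Antisymmetry also gives $f_t'm_t=0$ and $m_t'F=-f_t'x+\operatorname{div}f_t$. Hence, with $e=\dot m_t-f_t$,
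$$\frac d{dt}(\ell_t\circ\Psi_t)=(D_t\ell_t)\circ\Psi_t,\qquad D_t(x)=e(x)'(x-m_t)-\operatorname{div}e(x).$$
By invariance the distance is at most $\frac12\int_0^1E|D_t|\,dt$. Two Gaussian integrations by parts give the second-order Stein identity [2],
$$ED_t^2=E\|e\|^2+E\operatorname{tr}\{(\nabla e)^2\}.$$
The last term is at most $E\|\nabla e\|_F^2$. The Gaussian Poincaré inequality gives $E\|e\|^2\le\|Ee\|^2+E\|\nabla e\|_F^2$. □

**Lemma 2.** *There is $h=h(\epsilon,q,\rho)$ with the following property. The support of every $q$-sparse $b$ can be partitioned into clusters $C$ such that*
$$T_j(b)^2\ge(1-\epsilon)\,b_C'\Sigma b_C\qquad\text{for all }j\in C,$$
*where $b_C$ is extended by zero outside $C$.*

*Proof.* Choose $d$ such that $\varrho=\sum_{|k|>d}|\rho(k)|\le\phi\sqrt\epsilon$, and let $h=qd$. Split the support at gaps longer than $d$. For $j\in C$, the window $B_j$ contains every index within distance $d$ of $C$.

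By the Schur complement formula, $T_j(b)^2=\min\{z'\Sigma z:z_{B_j}=b_{B_j}\}$. Each such $z$ equals $b_C+e$, where $e$ is supported at distance more than $d$ from $C$. Therefore
$$z'\Sigma z\ge b_C'\Sigma b_C-2\varrho\|b_C\|\|e\|+\phi\|e\|^2\ge b_C'\Sigma b_C-\frac{\varrho^2}\phi\|b_C\|^2\ge(1-\epsilon)b_C'\Sigma b_C.\qquad\square$$

**Lemma 3.** *Let $b$ be $q$-sparse with $\|b\|_\infty\le3M$, and put $\widetilde b_j=\chi_j(b)b_j$. Suppose that*
$$\|U'U-\Omega\|_{\max}=O(1/L),\qquad \|U\|^2+\|V\|^2=O(e^L),\qquad \max_j\|v_j\|=O(1), \tag{A.1}$$
$$\|m\|=O(M),\qquad \|U'm-b\|_\infty+\|V'm\|_\infty=O(M/L). \tag{A.2}$$
*Suppose also that either*

(i) *$T_j(b)\ge(1+3\epsilon)\sqrt{2L}$ for all $j\in\operatorname{supp}(b)$, or*

(ii) *$\max_j\|v_j\|=O(L^{-1/2})$.*

*Then, for $f(x)=R(x)m$ and $x\sim N(m,I)$, we have $\|Ef-V\widetilde b\|\to0$ and $E\|\nabla f\|_F^2\to0$. The convergence is uniform given the implied constants.*

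*Proof.* With $a=U'm$ and $c=V'm$,
$$f=\sum_j\psi_j\,(a_jv_j-c_ju_j).$$
Let $\zeta_j=(\Omega_{B_jB_j})^{-1/2}(U'x-b)_{B_j}$. Since $M/L\to0$, this Gaussian vector has mean $o(1)$ and covariance $I+o(1)$, and its dimension is bounded. Moreover,
$$|T_j(U'x)-T_j(b)|\le\|\zeta_j\|,\qquad \nabla\psi_j=U_{B_j}d_j(x)\ \text{ with }\ \|d_j(x)\|=O(L^{-1/2}).$$
Call $j$ *near* if $B_j$ meets $\operatorname{supp}(b)$, and *far* otherwise.

*Near indices.* There are $O(1)$ of them, and $a_jv_j-c_ju_j$ differs from $b_jv_j$ by $O(M/L)$ in norm. It thus suffices to consider $\psi_jb_jv_j$ for $j\in\operatorname{supp}(b)$.

Under (i), $\psi_j=\chi_j(b)=1$ and $\nabla\psi_j=0$ unless $\|\zeta_j\|\ge\epsilon\sqrt{2L}$. That event has probability exponentially small in $L$, while $\|b_jv_j\|=O(M)$. Under (ii), both $E|\psi_j-\chi_j(b)|$ and $\|\nabla\psi_j\|$ are $O(L^{-1/2})$, while $\|b_jv_j\|=O(ML^{-1/2})$. In either case the near terms have total mean $V\widetilde b+o(1)$, and their Jacobian tends to zero in mean square.

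*Far indices.* Now $T_j(U'x)=\|\zeta_j\|$, so $\psi_j$ and $d_j$ vanish outside the event $G_j=\{\|\zeta_j\|^2\ge2(1+\epsilon)^2L\}$. Put $g_{jk}=\|U_{B_j}'U_{B_k}\|_F=O(1)$. There is a constant $\kappa>0$ such that $g_{jk}\le\kappa$ makes the covariance of $(\zeta_j,\zeta_k)$ at most $(1+\epsilon/2)I$. The chi-square tail in bounded dimension then gives, for large $p$,
$$P(G_j)\le e^{-(1+\epsilon)L},\qquad P(G_j\cap G_k)\le e^{-2(1+\epsilon)L}\quad\text{if }g_{jk}\le\kappa. \tag{A.3}$$
For each $j$, only $O(1)$ indices $k$ have $g_{jk}>\kappa$, by (A.1) and the bounded row sums of $\Omega$.

Consider $f^*=\sum_{j\ \rm far}\psi_ja_jv_j$. Since $\|a\|^2=O(e^LM^2)$,
$$\|Ef^*\|\le\|V\|\|a\|\max_{j\ \rm far}P(G_j)=O(Me^{-\epsilon L}).$$
Expanding the Frobenius norm and using $2|a_ja_k|\le a_j^2+a_k^2$ gives
$$E\|\nabla f^*\|_F^2\le\|a\|^2\max_{j\ \rm far}\sum_{k\ \rm far}|v_j'v_k|\,g_{jk}\,P(G_j\cap G_k).$$
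By (A.1), $\sum_k(v_j'v_k)^2=O(e^L)$ and $\sum_kg_{jk}^2\le(2h+1)\sum_{i\in B_j}\|U'u_i\|^2=O(e^L)$. Cauchy–Schwarz and (A.3) bound the inner sum by
$$O(e^{-(1+\epsilon)L})+O(e^Le^{-2(1+\epsilon)L}).$$
Thus $E\|\nabla f^*\|_F^2=O(M^2e^{-\epsilon L})\to0$. The same estimates apply to $\sum_{j\ \rm far}\psi_jc_ju_j$. □

**Lemma 4.** *Let $A$ be regular, let $\widetilde A$ be any matrix with $p$ columns, and let $0\le\mu\le M$. Suppose that a kernel $\mathcal K$ maps $N(Ab,I)$ to within $\delta_0$ of $N(\widetilde Ab,I)$ for all $b\in\Theta(\mu)$ with $\|b\|_\infty\le3M$. Then $Y\mapsto\mathcal K(Y-A\bar b)+\widetilde A\bar b$ does so to within $\delta_0+o(1)$ on all of $\Theta(\mu)$.*

*Proof.* The constrained least squares estimate $\check b$ satisfies
$$\|A(\check b-b)\|\le2\max_{|B|\le2q}\|P_B\varepsilon\|,$$
where $P_B$ projects onto the span of the columns in $B$. Regularity and a union bound give $E\|\check b-b\|_1=O(\sqrt{\log p})$ uniformly in $b$. Since $P_\vartheta\{\pi(x)\ne\pi(y)\}\le|x-y|/M$, we have $\bar b=\pi(b)$ with probability $1-o(1)$.

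We may therefore replace $\bar b$ by $\pi(b)$, which is independent of $Y$. Now $\pi(0)=0$, and either $\pi(x)=0$ with $|x|\le M$, or $x-\pi(x)\in(M,3M)$. Hence $b-\pi(b)$ lies in $\Theta(\mu)$ and has entries bounded by $3M$. Apply the hypothesis conditionally on $\vartheta$. □

The lower bounds use the following prior. Fix nonzero finitely supported sequences $z_1,\dots,z_s$ with
$$\sum_i\|z_i\|_0\le q,\qquad \max_iz_i'\Sigma z_i<1. \tag{A.4}$$
Choose $K\asymp p$ translates $b_{i1},\dots,b_{iK}\in\mathbb R^p$ of each $\sqrt{2L}\,z_i$, with all $sK$ supports disjoint. Let $J_1,\dots,J_s$ be independent and uniform on $\{1,\dots,K\}$, and put $b=\sum_ib_{iJ_i}$. The numbers $\|b\|$ and $\alpha_i=\|b_{i1}\|/\|b\|$ are not random, and $\sum_i\alpha_i^2=1$.

**Lemma 5.** *There is a set $\mathcal T\subset\mathbb R^{s\times K}$ with the following properties.*

(a) *If the entries of $y$ are iid $N(0,1)$ apart from one prescribed entry in each row, then $P(y\in\mathcal T)\to1$ uniformly.*

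(b) *Under the prior, uniformly over $c\in\mathbb R$ and all arrays $y$ generated from $Y$ by a Markov kernel,*
$$P\Big(y\in\mathcal T,\ \sum_i\alpha_iy_{iJ_i}>c\Big)\le\Phi^c(c)+o(1).$$

*Proof.* Put $a_{ik}=Ab_{ik}$ and $\ell_{ik}(x)=\exp(a_{ik}'x-\|a_{ik}\|^2/2)$. Let $\mathcal H_i$ be the family of sets $\{k:\ell_{ik}(x)>u\}$ with $x\in\mathbb R^n$ and $u>0$. These sets are cut from the points $(a_{ik},\|a_{ik}\|^2)$ by half-spaces of $\mathbb R^{n+1}$, a class of VC dimension $n+2$. Sauer's lemma [13] gives $|\mathcal H_i|\le e^\Lambda$, where $\Lambda=(n+2)\log(K+1)$.

Let $\mathcal T$ consist of the arrays satisfying
$$\sum_{k\in H}\big(\mathbf 1\{y_{ik}>c\}-\Phi^c(c)\big)\le1+\sqrt{|H|\Lambda}\qquad\text{for all }i,\ H\in\mathcal H_i,\ c\in\mathbb R. \tag{A.5}$$
The empirical distribution function of $N$ iid variables deviates from its mean by more than $u$ in supremum norm with probability at most $2e^{-2Nu^2}$ [11]. The term $1$ in (A.5) absorbs the exceptional entry. A union bound shows that the failure probability in (a) is at most $2se^{-\Lambda}$.

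For (b), fix $i$ and let $x=Y-\sum_{l\ne i}a_{lJ_l}=a_{iJ_i}+\varepsilon$. Given $Y$, $y$ and $(J_l)_{l\ne i}$, the index $J_i$ has law
$$w_k=\frac{\ell_{ik}(x)}{K\bar\ell(x)},\qquad \bar\ell=\frac1K\sum_k\ell_{ik}.$$
Since $x$ has density $\bar\ell\varphi$, we have $E[1/\bar\ell(x)]=1$. Consequently,
$$\log(Kw_{J_i})\le\tfrac12\|a_{iJ_i}\|^2+O_P(\sqrt{\log p}). \tag{A.6}$$
Here $\frac12\|a_{ik}\|^2=Lz_i'\Sigma z_i+O(1)$. Take $\kappa<1$ larger than every $z_i'\Sigma z_i$, and let $\theta=e^{\kappa L}/K$. Then
$$E\sum_kw_k\mathbf 1\{w_k>\theta\}=P(w_{J_i}>\theta)\to0,\qquad \theta\Lambda=O(e^{-(1-\kappa)L}\log p)\to0.$$

The level sets $H_u=\{k:w_k>u\}$ belong to $\mathcal H_i$, and $\int_0^\infty|H_u|\,du=1$. Integrate (A.5) over $0<u<\theta$ and apply Cauchy–Schwarz. For $y\in\mathcal T$ this gives
$$\sup_c\sum_kw_k\big(\mathbf 1\{y_{ik}>c\}-\Phi^c(c)\big)\le\theta+\sqrt{\theta\Lambda}+\sum_kw_k\mathbf 1\{w_k>\theta\}. \tag{A.7}$$
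The right side has expectation $o(1)$.

Finally, replace $y_{1J_1},\dots,y_{sJ_s}$ one at a time by independent standard normals in the sum $\sum_i\alpha_iy_{iJ_i}$, leaving the event $\{y\in\mathcal T\}$ unchanged. At step $i$, condition on $Y$, $y$, the other indices and the earlier normals. By (A.7), the probability in (b) decreases by at most $o(1)$. After $s$ steps the sum is standard normal. □

**Lemma 6.** *For a pair $(Z,W)$, put $\Xi=(Z-X)/\tau$ and $S(b)=W'\Xi b/(\|W\|\|b\|)$, with $S(b)=0$ if $W=0$. Let $d=\eta\|b\|$.*

(a) *Suppose that $b\ne0$ is $q$-sparse, $\|b\|^2=O(\log p)$, and the pair is genuine. Then $S(b)-d$ converges in law to $N(0,1)$ if $d$ is bounded, and $S(b)\to\infty$ in probability if $d\to\infty$.*

(b) *If the prior above is supported in $\Theta(\mu)$, then $\delta(\mu)\ge2\Phi(d/2)-1-o(1)$.*

*Proof.* (a) Let $\xi=\Xi b/\|b\|\sim N(0,I_n)$. Then $W/\nu=d\xi/\sqrt n+e$, where $e=Ab/\nu+g$ is independent of $\xi$. Both $\|e\|$ and $\|\xi\|$ equal $\sqrt n(1+o_P(1))$. The claims follow from
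$$\xi'W/\nu=d\|\xi\|^2/\sqrt n+\|e\|g_0,\qquad \big|\,\|W/\nu\|-\|e\|\,\big|\le d\|\xi\|/\sqrt n,$$
where $g_0=\xi'e/\|e\|$ is standard normal.

(b) Put $y_{ik}=S(b_{ik})$, so that $\sum_i\alpha_iy_{iJ_i}=S(b)$. For a genuine pair and given $J$, the vectors $\Xi b_{ik}/\|b_{ik}\|$ with $k\ne J_i$ are iid standard normal and independent of $W$. Hence Lemma 5(a) applies. For the output of any generator, Lemma 5(b) applies.

Compare the two probabilities of $\{y\in\mathcal T,\ S(b)>c\}$ and average over $J$. The error is at least
$$P_{\rm genuine}\{S(b)>c\}-\Phi^c(c)-o(1). \tag{A.8}$$
By passing to subsequences we may assume that $d$ converges in $[0,\infty]$. If the limit is finite, take $c=d/2$. Otherwise take $c$ fixed and arbitrarily large. □

### Proof of Proposition 3.1

We first record two choices in (A.4).

- **Choice 1.** For $0<r<1$, the definition of $\omega_q$ gives a single sequence $z_1$ whose nonzero entries have modulus at least $\sqrt{r/\omega_q}$.
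- **Choice 2.** The definitions of $\phi_k$ and $\gamma_q$ give $z_1,\dots,z_s$ with $\sum_i\|z_i\|^2\ge(1-\epsilon)\gamma_q$.

In this proof only, we scale them by $t=\sqrt{2\log p}$ in place of $\sqrt{2L}$.

(a) Use the prior with Choice 1. Take $z_1'\Sigma z_1<\kappa<1$ and $\theta=p^\kappa/K$. Any guess of $J_1$ succeeds with probability at most $\theta+P(w_{J_1}>\theta)$. This tends to zero by (A.6), whose derivation is unchanged.

(b) For either choice, let $b$ be a sum of translates of the $tz_i$ at mutual distances tending to infinity. Cauchy–Schwarz and $\rho(k)\to0$ give $\|\Sigma b\|_\infty\le(1-c)t$ for a constant $c>0$. Also $\|A'Ab-\Sigma b\|_\infty=O(1/t)$.

At most $t^2\|\Sigma b\|^2=O(t^4)$ indices have $|(\Sigma b)_j|>1/t$. For each of them, $P\{|(A'Y)_j|\ge t\}$ is polynomially small in $p$. For each remaining index this probability is at most $2\Phi^c(t-O(1/t))=O(1/(pt))$. Thus, with probability tending to one, $\|A'Y\|_\infty<t$ and the LASSO pilot is zero.

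On that event the plug-in response equals a vector independent of $\Xi$, so $S(b)$ is asymptotically standard normal. The test $\{S(b)>c\}$ again gives (A.8), and by Lemma 6(a) the error is at least $2\Phi(\eta\|b\|/2)-1-o(1)$. Choice 1 gives the first claim. Choice 2, with $\epsilon\downarrow0$, gives the second.

(c) There is a $q$-sparse unit vector $z$ such that $\lambda=z'\Sigma z$ satisfies $(\lambda+\tau^2)/\nu^2>\lambda$. Choose $b$ with both $b$ and $b+z$ in $\Theta(\mu)$. The TV distance between the two laws of $Y$ tends to $2\Phi(\sqrt\lambda/2)-1$. The distance between the two genuine laws tends to the larger number $2\Phi(\sqrt{\lambda+\tau^2}/(2\nu))-1$. A kernel cannot increase TV, so $2\delta(\mu)$ is at least the difference, up to $o(1)$. □

### Proof of Proposition 3.2

Since $\mu\le M$ for large $p$, Lemma 4 lets us assume that $\|b\|_\infty\le3M$. Use (3.3) with the given matrices and $Y_0=Y$, and put $m_t=A_tb$. Entrywise and uniformly in $t$,
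$$A_t'A_t=\Sigma+O(1/L),\qquad \dot A_t'A_t=\tfrac\pi4\sin(\pi t)(\widetilde A'\widetilde A-A'A)=O(1/L).$$
Together with regularity and (C2), these relations give (A.1) and (A.2).

Choose $\epsilon$ with $(1-\epsilon)r\ge(1+3\epsilon)^2$. Lemma 2 gives $T_j(b)^2\ge(1-\epsilon)\omega_q\mu^2$ on the support, so case (i) of Lemma 3 holds. In particular $\widetilde b=b$ and $\dot m_t=V\widetilde b$. By Lemma 1, $x(1)$ is within $o(1)$ of $N(A_1b,I)$. Its second block is the required output. □

### Proof of Theorem 1

**Step 1: Above the threshold.** Since $n\ge(\log p)^3$, standard Gaussian bounds show that, for a constant $C$, the event
$$\|\Gamma'\Gamma-I\|_{\max}+\|A'\Gamma\|_{\max}\le C/\log p,\qquad \|\Gamma\|^2\le Cp/n \tag{A.9}$$
has probability tending to one. The square root in (3.2) exists because $(\nu^2-1)\Sigma\succeq\tau^2I$. Moreover,
$$\widetilde A'\widetilde A-\Sigma=\nu^{-2}\{(A'A-\Sigma)+\tau(A'\Gamma+\Gamma'A)+\tau^2(\Gamma'\Gamma-I)\}.$$
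As $\nu^2\ge1+\tau^2$, the matrix $\widetilde A$ is regular on (A.9), with uniform constants.

Apply Proposition 3.2 conditionally on $\Xi$, retain the first $n$ coordinates of its output and multiply by $\nu$. This is SR in Configuration I. The conditional law of $W$ is within $o(1)$ of $N(Z\beta,\nu^2I)$, and $Z$ has exactly the right law. Averaging over $\Xi$ gives $\delta(\mu)\to0$.

**Step 2: Below the threshold.** For $r<1$, the prior with Choice 1 and scale $\sqrt{2L}$ is supported in $\Theta(\mu)$. It has $d\ge\eta\mu\to\infty$, so Lemma 6(b) gives $\delta(\mu)\to1$. □

### Proof of Theorem 2

**Step 1: Lower bound.** Apply Lemma 6(b) with Choice 2, for which $\|b\|^2\ge2(1-\epsilon)\gamma_qL$. Then let $\epsilon\downarrow0$.

**Step 2: Upper bound.** The bound is trivial along subsequences with $\eta\sqrt L\to\infty$, so assume that $\eta=O(L^{-1/2})$. Condition on a $\Xi$ satisfying (A.9). By Lemma 4 we may assume that $\|b\|_\infty\le3M$ and take $Y_0=Y$.

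In (3.4) we have $x(0)\sim N(\bar Ab,I)$ and $\bar A'\bar A=A'A$, so (A.1) holds. Put $m_t=\bar Ab+tV\widetilde b$. Then $\|m_t\|=O(M)$ and, entrywise,
$$U'm_t=\Omega A'Ab+\frac{t\eta}\nu\Omega A'\Gamma\widetilde b=b+O(M/L),\qquad V'm_t=\frac\eta\nu\Gamma'Ab+t\eta^2\Gamma'\Gamma\widetilde b=O(M/L).$$
Lemma 3(ii) and Lemma 1 show that $x^{\rm out}$ is within $o(1)$ of $N(Ab/\nu+\eta\Gamma\widetilde b,I)$. Its distance from the genuine conditional law of $W/\nu$ is therefore at most
$$2\Phi\big(\eta\|\Gamma(b-\widetilde b)\|/2\big)-1+o(1).$$
By (A.9), $\|\Gamma(b-\widetilde b)\|\le(1+o(1))\|b-\widetilde b\|$.

A cluster $C$ contributes to $b-\widetilde b$ only if $T_j(b)<(1+2\epsilon)\sqrt{2L}$ for some $j\in C$. For such a cluster, Lemma 2 gives
$$\|b_C\|^2\le\frac{2(1+2\epsilon)^2L}{(1-\epsilon)\phi_{|C|}}.$$
The cluster sizes sum to at most $q$, so $\|b-\widetilde b\|^2\le2(1+O(\epsilon))\gamma_qL$. Average over $\Xi$ and let $\epsilon\downarrow0$. □

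### Proof of Corollary 1

The sequence model is equivalent to $N(\Sigma^{1/2}b,I)$, and $\Sigma^{1/2}$ is regular. For $r>1$, apply Proposition 3.2 in both directions.

For $r<1$, multiply an observation of the sequence model by $\sqrt\phi$ and add independent $N(0,I-\phi\Omega)$ noise. This yields $x\sim N(\sqrt\phi\,b,I)$. Use the prior with Choice 1, and put $y_{1k}=b_{1k}'x/\|b_{1k}\|$. By Lemma 5(a), the event $\{y\in\mathcal T,\ y_{1J_1}>c\}$ has probability tending to one for every fixed $c$. If the observation was instead generated from $Y$, Lemma 5(b) bounds this probability by $\Phi^c(c)+o(1)$. Let $c\to\infty$. □
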